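# How Much State Augmentation Can Edit Ordering Replace in Graph Flow Matching?

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov model of graph editing can keep a source–target coupling by storing the source, and it can sometimes keep the coupling without storage by ordering its edits well. We determine how much storage is needed in the worst case. We consider deterministic couplings between graphs with $k$ of $N$ possible edges, where $k\to\infty$ and $N/k\to\infty$. The only legality constraint is an edge capacity $(1+\sigma)k$, and the Poisson budget is $2(1+\alpha)k$ edits, for fixed $0\le\sigma\le1$ and $0<\alpha\le1$.

If $\sqrt\sigma+\sqrt\alpha>1$, every such coupling is preserved with exponentially small error by a policy that sees only the current graph and time. If $\sqrt\sigma+\sqrt\alpha<1$, the required augmentation is asymptotically the fraction $(1-\sigma+\alpha)^2/4-\alpha$ of the source's description length. With any smaller fraction, some one-to-one coupling has paired error tending to one under every policy. For shortest routes without spare capacity, the optimal fraction is one quarter, against one half for an edit order fixed in advance or for stochastic couplings. The results concern the existence of policies, with no restriction on their computational cost.

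## 1 Introduction

Discrete flow models generate an object by a Markov process of local changes (Gat et al., 2024; Havasi et al., 2025). For graphs, these changes are typically edge edits (Qin et al., 2025). In graph transformation, the output must correspond to the particular input (Kim et al., 2025). Markov projection can destroy this correspondence, because an intermediate graph need not reveal its destination. Augmented bridge matching restores it by giving the model the entire source (De Bortoli et al., 2023).

Li, Zhu and Song (2026) proposed edit ordering as an alternative. They proved that the projection of shortest routes attains the smallest possible paired error exactly when routes to different targets are disjoint. For single-edge graphs, they also exhibited tasks that are unrecoverable at capacity one and recoverable at capacity two. Their criterion tests a given family of routes. It leaves open which resources guarantee recovery, and how much augmentation remains necessary when recovery fails.

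The closest quantitative results concern computation in place. A permutation of words of length $n$ can be computed without memory in $2n-1$ coordinate updates (Burckel et al., 2014; Gadouleau and Riis, 2015). If each coordinate is updated once, in an order common to all inputs, about $n/2$ extra symbols suffice, and this is asymptotically necessary for alphabets of size at least four (Bridoux, 2018). Wolpert et al. (2019) studied hidden states for Markov dynamics with unrestricted transitions and unbounded rates. Briët et al. (2012) found obstructions to shortest-path routing in the hypercube. These results lead to our question: *given an edge capacity and an edit budget, how many bits must a Markov model add to its state to preserve every coupling?*

For deterministic couplings of sparse graphs, with $k,N,\sigma,\alpha$ as in the abstract, the answer is governed by

$$
M(\sigma,\alpha)=\frac{(1-\sigma+\alpha)^2}{4}-\alpha
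=\frac{\big((1-\sqrt\alpha)^2-\sigma\big)\big((1+\sqrt\alpha)^2-\sigma\big)}{4}.
\tag{1}
$$

When $M>0$, it is the fraction of the source description that must be stored. When $M<0$, no augmentation is needed. The function is symmetric in $\sigma$ and $\alpha$, so spare capacity and spare edits have the same value.

The construction lets the surviving source edges narrow down the target. It then orders the insertions so that they remove a proportional share of the remaining uncertainty. This step adapts the chain-rule sampling argument of Nisan and Zuckerman (1996). Spare edits are spent on random temporary edges, in the spirit of Valiant (1982). The matching obstruction is an expander version of matrix transposition, a classical hard instance for routing (Leighton, 1992).

**Contributions.**

- For sparse graphs under an edge capacity, we determine the worst-case augmentation for deterministic couplings, including its leading constant. The lower bound covers every policy, including endpoint-trained ones that use the clock or rewrite their memory.
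- In the same setting, we prove that augmentation-free recovery of all deterministic couplings has the sharp threshold $\sqrt\sigma+\sqrt\alpha=1$.
- We find the corresponding constants for fixed edit orders and for stochastic couplings. For unconstrained words, we show that source-dependent orders reduce the $n/2$ extra symbols above to at most $n/4+o(n)$.

## 2 Method

### 2.1 Paired graph transformations and augmented policies

We write $\log$ for the base-two logarithm and $z_+=\max\{z,0\}$. A graph is a subset of a linearly ordered set $E$ of $N$ identifiable edges. The legal states are $\mathcal X_C=\{x\subseteq E:|x|\le C\}$, and an edit toggles one edge.

All sources and targets have exactly $k$ edges. Put $\Lambda=\log(N/k)$. Asymptotic statements refer to $k\to\infty$ and $N/k\to\infty$, at arbitrary relative speeds. Expanding $(1+k/N)^N\le e^k$ gives

$$
\sum_{j\le w}\binom Nj\le e^k2^{w\Lambda}.
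\tag{2}
$$

Since also $\binom Nk\ge2^{k\Lambda}$, storing a source takes $(1+o(1))k\Lambda$ bits.

A coupling $\pi=\mathcal L(S,Y)$ is *deterministic* if $\pi=\sum_{i=1}^m p_i\delta_{(s_i,y_i)}$ with distinct sources. It is *one-to-one* if the targets are also distinct. Set

$$
R_i=s_i\cap y_i,\qquad D_i=s_i\setminus y_i,\qquad I_i=y_i\setminus s_i,\qquad r_i=|D_i|=|I_i|.
$$

A *route* is a sequence of legal edits from $s_i$ to $y_i$. Shortest routes have length $2r_i$.

**Policies.** We use the independent Poisson clock of Li et al. (2026) in cumulative time, so it has rate one on $[0,B]$. A *$b$-bit policy* is a Markov process $\Xi_u$ on $\mathcal X_C\times\{0,1\}^b$ with graph component $X_u$. It starts at $X_0=S$, and its initial memory may depend randomly on $S$. At each clock event it makes at most one edit and may rewrite its whole memory, using any random rule of the current state and time. The case $b=0$ is a *graph-only policy*.

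The paired error and the clock floor are

$$
D_{\rm pair}=\|\mathcal L(S,X_B)-\pi\|_{\rm TV},\qquad
\varepsilon_B=\mathbb P\{\operatorname{Pois}(B)<|S\triangle Y|\}.
$$

For deterministic couplings, $D_{\rm pair}=\mathbb P(X_B\ne Y)\ge\varepsilon_B$.

**Labelled routes.** Give each pair a route and a label. The family is *separated* if routes with equal labels and different targets share no state. For integers $0\le c,t\le k$, let $\chi(c,t)$ be the least number of labels with which every deterministic coupling has a separated family in $\mathcal X_{k+c}$, with route $i$ of length at most $2r_i+2t$.

A separated family yields a policy. The policy stores the label, which together with the current graph identifies the target. It follows a shortest path to that target within the union of the routes having this label and target, and then stops. From $s_i$ it needs at most $2r_i+2t$ events.

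**Probabilistic tools.** We use three standard facts.

1. *Hoeffding (1963).* A sum of $n$ values in $[0,L]$ exceeds its mean by $\xi$ with probability at most $\exp(-2\xi^2/(nL^2))$. This holds for independent values, for a sample without replacement, and for independent such samples of total size $n$.
2. *McDiarmid (1989).* The same bound holds for a function of $n$ independent variables that changes by at most $L$ when one variable changes.
3. *The local lemma (see Alon and Spencer, 2016).* Let finitely many bad events be determined by independent variables. Suppose that, for each bad event, the bad events sharing a variable with it, itself included, have total probability at most $1/4$. Then some outcome avoids them all.

### 2.2 The augmentation law and the recovery threshold

**Theorem 2.1 (Optimal number of route labels).** *Uniformly in $0\le c,t\le k$,*

$$
\log\chi(c,t)=M(c/k,t/k)_+\,k\Lambda+O\big(k\sqrt\Lambda+\Lambda\sqrt{k\log k}\big).
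$$

*The lower bound holds already for one-to-one couplings.*

The error term is $o(k\Lambda)$. The case $t=0$ is pure edit ordering. By Theorem 2.1 of Li et al. (2026), applied to each label, the label-conditioned Markov projection of shortest routes attains $\varepsilon_B$ exactly when the family is separated. Thus $\big((1-c/k)^2/4+o(1)\big)k\Lambda$ label bits are sufficient for the projection to attain the clock floor, and are necessary in the worst case.

The next theorem concerns all policies.

**Theorem 2.2 (Sharp recovery threshold).** *Fix $\sigma\in[0,1]$, $\alpha\in(0,1]$ and $\varepsilon>0$. Let $C=k+\lfloor\sigma k\rfloor$, $B=2(1+\alpha)k$ and $M=M(\sigma,\alpha)$. The following hold when $k$ and $N/k$ are sufficiently large.*

*(a) If $\sqrt\sigma+\sqrt\alpha>1$, every deterministic coupling has a graph-only policy with $D_{\rm pair}\le e^{-\Omega(k)}$. A one-to-one coupling also has routes of length less than $B$ such that no interior state of one route lies on another.*

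*(b) If $\sqrt\sigma+\sqrt\alpha\le1$, every deterministic coupling has a policy with at most $(M+\varepsilon)k\Lambda$ bits and $D_{\rm pair}\le e^{-\Omega(k)}$.*

*(c) If $\sqrt\sigma+\sqrt\alpha<1$, there is a one-to-one coupling for which every policy with at most $(M-\varepsilon)k\Lambda$ bits has $D_{\rm pair}\ge1-e^{-\Omega(k)}$.*

*The implied constants depend only on $\sigma,\alpha,\varepsilon$.*

Part (a) includes arbitrary permutations of all $k$-edge graphs. Sections 2.3 and 2.4 prove Theorem 2.1 and parts (b) and (c). Section 2.5 proves part (a).

### 2.3 Edit scheduling with bounded ambiguity

**Counting by prediction.** A *predictor* assigns a distribution for the next letter to every prefix of a word. The *cost* of a letter is minus the logarithm of its predicted probability.

Fix a predictor, a word length, some positions, and the letters at those positions. Then

$$
\#\{\text{words with these letters and total cost}\le\theta\text{ elsewhere}\}\le2^\theta.
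\tag{3}
$$

To see this, generate a word from left to right, copying the prescribed letters and sampling the others from the predictor. Each counted word appears with probability at least $2^{-\theta}$.

**Choosing the insertion order.** Fix a deterministic coupling and order each $D_i$ increasingly. Once the sets $I_i$ are also ordered, define $L(R,A,F)$ as the set of targets of pairs for which $R_i=R$, the last $|A|$ edges of $D_i$ form $A$, and the first $|F|$ edges of $I_i$ form $F$. Write $r=k-|R|$, $a=|A|$ and $f=|F|$. Put

$$
\xi=\log(2N)\sqrt{2k\ln(k+1)},\qquad
\Delta=4k+\xi=O\big(k+\Lambda\sqrt{k\log k}\big).
$$

**Lemma 2.3 (Product bound for ambiguity).** *The sets $I_i$ can be ordered so that, whenever $r\ge1$ and $0\le a,f\le r$,*

$$
|L(R,A,F)|\le 2^{(r-a)(r-f)\Lambda/r+\Delta}.
$$

*Proof.* Let $G(R,A)=\{I_i:R_i=R,\ A\subseteq D_i\}$. A contributing source is specified by $r-a$ further edges, and it determines its target. By (2),

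$$
|G(R,A)|\le e^k2^{(r-a)\Lambda}.
$$

Write each member of $G(R,A)$ as an increasing word over $E$. For nonempty $G(R,A)$, define a predictor by averaging two distributions. One is uniform on $E$. The other is the conditional next-letter law of a uniform member of $G(R,A)$, defined arbitrarily on impossible prefixes.

Every letter then costs between $0$ and $\log(2N)$. By the chain rule, each member has total cost at most

$$
\log|G(R,A)|+r\le(r-a)\Lambda+3k.
$$

Fix a pair $i$. The $r+1$ suffixes $A$ of $D_i$ give $r+1$ assignments of costs to the edges of $I_i$. These costs do not depend on the insertion order. Choose that order uniformly at random. For given $a$ and $f$, Hoeffding's inequality shows that the last $r-f$ edges cost more than

$$
\theta=\frac{(r-a)(r-f)}r\Lambda+3k+\xi
$$

with probability at most $(k+1)^{-4}$. There are at most $(k+1)^2$ choices of $(a,f)$, so some order avoids all these events. Fix such an order for every pair.

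A member of $L(R,A,F)$ now has the form $R\cup I$, where $F\subseteq I$ and the edges of $I\setminus F$ cost at most $\theta$ under the predictor for $(R,A)$. The positions of $F$ in the increasing word of $I$ can be chosen in at most $2^k$ ways. By (3), there are at most $2^{k+\theta}$ members. ∎

**Routes with temporary edges.** Give each target $y$ an independent uniform *pool* $T_y\subseteq E$ of $3k$ edges. Pairs with $r_i=0$ use the empty route.

For a pair with $r=r_i\ge1$, put $\tau=\min\{t,r+c-1\}$. Its *tags* are the $\tau$ smallest edges of $T_{y_i}\setminus(s_i\cup y_i)$. Form two lists:

- the insertion list consists of the tags, followed by $I_i$ in the order of Lemma 2.3;
- the deletion list consists of $D_i$, followed by the tags.

Perform the next insertion whenever one remains and the graph has fewer than $k+c$ edges. Otherwise perform the next deletion.

When the first tag is due for deletion, either all insertions are complete or at least $r+c>\tau$ have occurred. Hence every tag is inserted before it is deleted. The route is legal and has length at most $2r+2t$. While insertions remain, deletions occur only at full capacity. Therefore

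$$
\text{every state contains }s_i,\text{ or contains }y_i,\text{ or has at least }k+c-1\text{ edges.}
\tag{4}
$$

Define

$$
\Phi(k,c,t)=\frac{(k-c+t+1)^2}{4k}-t=kM(c/k,t/k)+O(1).
$$

**Lemma 2.4 (State loads).** *For each $x\in\mathcal X_{k+c}$, the expected number of targets having a route through $x$ is at most*

$$
2^{\max\{\Phi,\;k-|x|\}\Lambda+\Delta+6k}.
$$

*Proof.* Suppose a route with $r\ge1$ visits $x$. Partition $x=R\cup A\cup F\cup W$ into common edges, surviving edges of $D_i$, inserted edges of $I_i$, and tags. With $w=|W|$, we have $|x|-k=a+f+w-r$. Hence

$$
\varphi:=\frac{(r-a)(r-f)}r-w=\frac{af}r+k-|x|.
$$

We claim that $\varphi\le\max\{\Phi,k-|x|\}$. This is immediate if $af=0$.

If $a,f\ge1$, all tags are present. The capacity gives $\tau\le r+c-2$, so $w=\tau=t$. If $a=r$ or $f=r$, then $\varphi=-t\le\Phi$. Otherwise (4) gives $|x|\ge k+c-1$, and so

$$
0<(r-a)+(r-f)\le r+\rho,\qquad \rho:=t-c+1.
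$$

Also $\rho\le r$, because $t\le r+c-2$. Thus $|\rho|\le r\le k$. The function $(r+\rho)^2/r$ is nondecreasing for $r\ge|\rho|$, so

$$
\varphi\le\frac{(r+\rho)^2}{4r}-t\le\frac{(k+\rho)^2}{4k}-t=\Phi.
$$

This proves the claim.

A route to $y$ can visit $x$ with this partition only if $y\in L(R,A,F)$ and $W\subseteq T_y$. The list does not depend on the pools, and

$$
\mathbb P(W\subseteq T_y)\le(3k/N)^w\le3^k2^{-w\Lambda}.
$$

Each partition therefore contributes at most $3^k2^{\varphi\Lambda+\Delta}$ to the expectation. There are at most $4^{2k}$ partitions. Empty routes contribute at most one more target, and only when $|x|=k$. Finally, $48^k+1\le2^{6k}$. ∎

**Lemma 2.5 (From loads to labels).** *Consider random routes for $m$ pairs. Suppose that each route meets routes to at most $\mu\ge1$ other targets in expectation. Then some choice of these routes is separated with at most $\lceil2\mu\rceil(1+\log m)$ labels.*

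*Proof.* Give each target an independent uniform label from a set of size $\lceil2\mu\rceil$. A given route meets a route with the same label and a different target with probability at most $1/2$. In some outcome, at least half the pairs have no such conflict. Keep their routes and labels, and repeat on the remaining pairs with fresh labels. After $1+\lfloor\log m\rfloor$ rounds no pair remains. ∎

*Proof of the upper bound in Theorem 2.1 and of Theorem 2.2(b).* Condition on $T_{y_i}$. This fixes route $i$ and does not affect routes to other targets. Route $i$ has at most $4k+1$ states, each with at least $k-1$ edges. By Lemma 2.4, Lemma 2.5 applies with

$$
\mu=(4k+1)\,2^{\max\{\Phi,1\}\Lambda+\Delta+6k}.
$$

Since $\log m\le k\Lambda+2k$, the upper bound on $\log\chi$ follows.

For part (b), choose $\alpha'\in(0,\alpha)$ with $M(\sigma,\alpha')<M+\varepsilon/2$, and take $t=\lfloor\alpha'k\rfloor$. The policy of the separated family fails only if $\operatorname{Pois}(B)<2k+2t$. This has probability $e^{-\Omega(k)}$. ∎

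### 2.4 Capacity bottlenecks for arbitrary policies

**An expander coupling.** For every $k,d\ge1$ there is a $d$-regular bipartite multigraph, with $k$ vertices on each side, such that

$$
e(P,Q)\ge\frac{d|P||Q|}{k}-k\sqrt d
\tag{5}
$$

for all left sets $P$ and right sets $Q$. Here $e(P,Q)$ counts the edges between $P$ and $Q$. Indeed, take the union of $d$ independent uniform perfect matchings. By Hoeffding's inequality, each of the $4^k$ inequalities fails with probability at most $e^{-2k}$.

Call the edges of this auxiliary graph *links*, and take $d=\lfloor\Lambda\rfloor-1$. For each of its $2k$ vertices, reserve a separate group of $2^d$ elements of $E$, indexed by the bit assignments to its incident links.

An assignment of bits to all links selects one element from each group. The left selections form a source, and the right selections form its target. This gives a one-to-one coupling of $m=2^{dk}$ pairs, to which we give equal weights.

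**Lemma 2.6 (A small unavoidable set).** *For this coupling and $0\le c,t\le k$, there is a set $Z$ meeting every route in $\mathcal X_{k+c}$ of length at most $2k+2t$, with*

$$
|Z|/m\le2^{-M(c/k,t/k)k\Lambda+O(k\sqrt\Lambda)}.
$$

*Proof.* Along such a route, let $a$, $f$ and $w$ count the source, target and other edges present. Each of the $2k$ endpoint edges is toggled at least once. Any other edge that appears is toggled at least twice. Thus $w\le t$ throughout.

The difference $a-f$ moves from $k$ to $-k$ in steps of size at most one, so some state has $a=f$. At that state, let $P$ and $Q$ index the absent source and target edges. Since $2a+w\le k+c$,

$$
|P|=|Q|\ge(k-c+w)/2.
$$

The state is determined by $P$, $Q$, the $w$ other edges, and the bits on links that do not join $P$ to $Q$. Let $Z$ contain all states so described. By (2) and (5),

$$
\frac{|Z|}m\le\sum_{w=0}^t4^k\,e^k2^{w\Lambda}\,2^{-d(k-c+w)^2/(4k)+k\sqrt d}.
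$$

We have $\Lambda-2\le d\le\Lambda$ and $(k-c+w)^2/(4k)\le k$. The term indexed by $w$ is therefore at most $2^{-M(c/k,w/k)k\Lambda+O(k\sqrt\Lambda)}$. On $[0,1]^2$, the function $M$ is nonincreasing in its second argument. The bound for $w=t$ thus covers all $t+1$ terms. ∎

A policy could send different sources through $Z$ at different times. The next lemma limits the gain to a factor $B+1$.

**Lemma 2.7 (Clock and memory bound).** *For a one-to-one coupling of $m$ equally weighted pairs, any set $Z$ of graphs, and any $b$-bit policy,*

$$
\mathbb P\{X\text{ visits }Z\text{ and }X_B=Y\}\le(B+1)\,2^b\,|Z|/m.
$$

*Proof.* Let $h_i(u,z)$ be the probability of ending at $y_i$ when started from augmented state $z$ at time $u$. Put

$$
H_i(u)=\sum_{z\in Z\times\{0,1\}^b}h_i(u,z).
$$

The targets are distinct, so $\sum_i h_i(u,z)\le1$. Hence $\sum_iH_i(u)\le2^b|Z|$.

A visit to $Z$ begins at time zero or at a clock event. Take a union bound over these times and apply the Markov property at each. Since the clock has rate one,

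$$
\mathbb P\{X\text{ visits }Z,\ X_B=y_i\mid S=s_i\}\le H_i(0)+\int_0^BH_i(u)\,du.
$$

Averaging over $i$ proves the lemma. ∎

*Proof of the lower bound in Theorem 2.1 and of Theorem 2.2(c).* In a separated family for the expander coupling, routes with the same label use different states of $Z$. Hence $\chi(c,t)\ge\max\{1,m/|Z|\}$, and Lemma 2.6 gives the lower bound.

For part (c), choose $\alpha'\in(\alpha,1)$ with $M(\sigma,\alpha')>M-\varepsilon/2$, and take $t=\lfloor\alpha'k\rfloor$. The clock has more than $2k+2t$ events with probability $e^{-\Omega(k)}$. Every other successful trajectory visits $Z$. By Lemmas 2.6 and 2.7,

$$
\mathbb P(X_B=Y)\le e^{-\Omega(k)}+(B+1)\,2^{-(\varepsilon/2-o(1))k\Lambda}.\qquad∎
$$

### 2.5 Graph-only recovery above the threshold

Even when $\Phi<0$, Lemma 2.4 gives a small load only at states with enough edges beyond $k$. We handle the beginning and end of each route by first moving all endpoints far apart.

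**Lemma 2.8 (Separated entrance and exit chains).** *Fix $0<\gamma<1/4$ and let $g=\lceil\gamma k\rceil$. For large $k$ and $N/k$, every $k$-edge graph can be given two chains of $2g$ insertions with the following properties. No two chains share a state with more than $k$ edges. The union of the top states of any two chains has more than $k+3g$ edges.*

*Proof.* Choose all chains independently and uniformly. For each two chains, the bad event is that they violate one of the properties.

Condition on one chain. For a graph with $k+j$ edges, where $1\le j\le2g$, the expected number of other chains through it is at most

$$
2\binom{k+j}{j}\Big/\binom{N-k}{j}\le2(3k/N)^j.
$$

By (2), at most $4^ke^k(N/k)^g$ graphs have at most $g$ edges outside the fixed top state. The bad events involving this chain therefore have total probability at most

$$
2\sum_{j\ge1}(3k/N)^j+2(4e)^k(9k/N)^g=o(1).
$$

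Each bad event involves two chains, so the local lemma applies. ∎

*Proof of Theorem 2.2(a).* Here $M<0$ and $\sigma>0$. For a small constant $\gamma$ and $g=\lceil\gamma k\rceil$, set

$$
k'=k+2g,\qquad c'=\lfloor\sigma k\rfloor-2g,\qquad t'=\lfloor\alpha k\rfloor-5g.
$$

By continuity, we can choose $\gamma$ so that, for large $k$,

$$
c'\ge g+2,\qquad t'\ge0,\qquad \Phi(k',c',t')\le-g.
$$

Use the first chain of each graph for departures and the second for arrivals. The top states of these chains define a deterministic coupling of $k'$-edge graphs. Apply the random routes of Section 2.3 to it, with parameters $k',c',t'$.

The full route of a pair climbs its departure chain, follows this middle route, and descends its arrival chain. It respects the capacity $k'+c'=C$, and its interior states have more than $k$ edges. Its length is at most

$$
4g+2k'+2t'\le B-2g.
$$

Suppose routes to different targets share an interior state $x$. There are three cases.

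1. If $|x|<k'$, then $x$ lies on two chains, since middle routes have at least $k'$ edges by (4). Lemma 2.8 excludes this.
2. If $k'\le|x|\le k'+g$, then $|x|<k'+c'-1$. By (4), $x$ contains the top states of two different chains. Lemma 2.8 excludes this too.
3. If $|x|>k'+g$, Lemma 2.4 bounds the expected load of $x$ by $2^{-g\log(N/k')+o(k\Lambda)}$.

Conditioning on the pool of a route's own target, we conclude that its interior meets routes to at most $\zeta=2^{-\Omega(k\Lambda)}$ other targets in expectation.

For a one-to-one coupling, each pair has its own pool, and a meeting of two routes depends on two pools. Since $2\zeta\le1/4$, the local lemma gives routes with disjoint interiors.

For a general deterministic coupling, fix pools for which the pairs with such a meeting have total weight at most $\zeta$. Retain the other pairs. Each interior state of a retained route now belongs to a unique target. Define a graph-only policy as follows.

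- At the source of a retained pair, make the first edit of its route if $u\le g$.
- At a state belonging to $y$, follow a shortest path to $y$ whose interior states belong to $y$. Postpone the final edit into $y$ until $u>g$.
- In all other cases, make no edit.

A retained pair succeeds if the clock has an event in $[0,g]$ and at least $B-2g$ events in $(g,B]$. It then stays at its target, even if that target is another source. Thus

$$
D_{\rm pair}\le\zeta+e^{-g}+\mathbb P\{\operatorname{Pois}(B-g)<B-2g\}=e^{-\Omega(k)}.\qquad∎
$$

## 3 Comparisons

We now change the ordering rule, the coupling class and the state space in turn. Proofs appear in Appendices A–C.

**Fixed edit orders.** Call a route *pre-ordered* if it toggles each edge of $D_i\cup I_i$ once, deleting $D_i$ increasingly and inserting $I_i$ increasingly. The interleaving and the temporary edges remain free. Define $\chi_{\rm fix}$ like $\chi$, using only these routes.

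**Proposition 3.1 (Cost of a fixed order).** *Uniformly in $0\le c,t\le k$,*

$$
\log\chi_{\rm fix}(c,t)=\tfrac12(k-c-t)_+\Lambda+o(k\Lambda).
$$

The freedom to choose orders therefore moves the zero-rate boundary from $\sigma+\alpha=1$ to $\sqrt\sigma+\sqrt\alpha=1$.

**Stochastic pairings.** Li et al. (2026) leave stochastic couplings for future work. For these, extra edits do not reduce the worst-case rate.

**Theorem 3.2 (Stochastic augmentation law).** *Fix $\sigma\in[0,1]$ and $\varepsilon>0$, and let $C=k+\lfloor\sigma k\rfloor$. Every coupling of $k$-edge graphs has a policy using shortest routes and $\big(\frac{1-\sigma}2+o(1)\big)k\Lambda$ bits, with $D_{\rm pair}\le\varepsilon_B$. If $B\le2^{o(k\Lambda)}$, some coupling has $D_{\rm pair}=1-o(1)$ under every policy with at most $\big(\frac{1-\sigma}2-\varepsilon\big)k\Lambda$ bits.*

**Categorical states.** Let the states be all words of length $n$ over $q\ge2$ symbols, with an edit rewriting one position. The case $q=2$ describes unconstrained graphs of any density.

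**Theorem 3.3 (One quarter for words).** *As $n\to\infty$, uniformly in $q$, every deterministic coupling has a separated family of shortest routes with at most $q^{(1/4+o(1))n}$ labels. If also $q\to\infty$, some one-to-one coupling needs $q^{(1/4-o(1))n}$ labels.*

In particular, every permutation of the $n$-dimensional hypercube has a shortest-path routing with vertex congestion at most $2^{n/4+o(n)}$.

**Summary.** Table 1 evaluates the sparse-graph formulas. Storing the whole source corresponds to the value 1.

*Table 1. Worst-case augmentation as an asymptotic fraction of $k\Lambda$. Rows with $\alpha=0$ refer to shortest routes.*

| $\sigma$ | $\alpha$ | Deterministic, chosen order | Deterministic, fixed order | Stochastic |
|---|---|---|---|---|
| 0 | 0 | 1/4 | 1/2 | 1/2 |
| 1/2 | 0 | 1/16 | 1/4 | 1/4 |
| 0 | 1/2 | 1/16 | 1/4 | 1/2 |
| 0.1 | 0.1 | 0.15 | 0.40 | 0.45 |
| 0.3 | 0.3 | no bits | 0.20 | 0.35 |

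## 4 Conclusion

For deterministic couplings of sparse graphs under an edge capacity, formula (1) determines how much augmentation edit scheduling can replace. All of it can be replaced when $\sqrt\sigma+\sqrt\alpha>1$, while a positive fraction is unavoidable in the worst case when $\sqrt\sigma+\sqrt\alpha<1$.

Our hard couplings have exponentially many pairs, and we do not show that the optimal policies can be computed or learned efficiently. On the critical curve we prove only that $o(k\Lambda)$ bits suffice. We also leave open the optimal constant for dense binary graphs and the corresponding laws under degree or connectivity constraints.

## AI Use Statement

This paper, including its proofs, was produced by an AI system. It reports no experiments.

## Impact Statement

The results are mathematical limits on graph-editing models and involve no data or deployed systems.

## A Fixed Edit Orders

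This appendix proves Proposition 3.1.

**Upper bound.** Use the routes of Section 2.3 with each $I_i$ ordered increasingly. Given $R,A,F$, the target is determined by the missing source edges, and also by the missing target edges. By (2),

$$
|L(R,A,F)|\le e^k2^{\min\{r-a,r-f\}\Lambda}.
$$

Repeat the proof of Lemma 2.4 with $\varphi=\min\{r-a,r-f\}-w$. If $af=0$, then $\varphi=k-|x|$. Otherwise $w=t$, and either $\varphi=-t$ or $\varphi\le(r+\rho)/2-t$. Both quantities are at most $(k-c-t+1)/2$. The load bound holds with this number in place of $\Phi$, and Lemma 2.5 applies as before.

**Lower bound.** Take $d=\lfloor\Lambda\rfloor-1$ and $2k$ consecutive groups of $2^d$ edges. For each word $z_1\cdots z_k$ over $2^d$ symbols, let the source encode $z_1,\ldots,z_k$ in the first $k$ groups. Let the target encode $z_k,\ldots,z_1$ in the remaining groups.

As in Lemma 2.6, every route has a state with $a=f$, $w\le t$ and $2a+w\le k+c$. On a pre-ordered route, the source and target edges at that state encode the same $a$ symbols. The number of these states is at most

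$$
\sum_{a,w}2^{ad}e^k2^{w\Lambda}\le(k+1)^2e^k2^{(k+c+t)\Lambda/2}.
$$

There are at least $2^{k(\Lambda-2)}$ pairs. Dividing gives $\log\chi_{\rm fix}\ge(k-c-t)\Lambda/2-O(k)$. ∎

## B Stochastic Pairings

This appendix proves Theorem 3.2. Write $c=\lfloor\sigma k\rfloor$.

### B.1 Storing the Past, Then the Future

Sample $(S,Y)\sim\pi$ and follow the route of Section 2.3 with no tags and with both lists ordered increasingly. At each step, store a phase bit and the partition $(R,A,F)$ of the current graph. While $a\ge f$, also store the deleted source edges. Once $a<f$, store the missing target edges instead.

By (4), the stored set has at most $(k-c+1)/2$ edges. By (2), the memory has at most $(k-c+1)\Lambda/2+O(k)$ bits.

The difference $a-f$ decreases at every edit, so the phase changes at most once. The interleaving of insertions and deletions depends only on $r$ and $c$. Hence a first-phase augmented state determines all earlier states, and a second-phase state determines all later ones. In either case, conditioning on the past adds no information about the next state. The sequence is therefore a Markov chain. It is time-homogeneous, because its state determines the number of edits made.

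Draw the initial memory from its conditional law given $S$, and run one transition per clock event. The source and the absorbing graph have joint law $\pi$. Absorption fails to occur by time $B$ with probability $\varepsilon_B$. ∎

### B.2 A Lower Bound Independent of Extra Edits

We may assume $\varepsilon\le1/2$. Put

$$
m=\binom Nk,\qquad \eta=2^{-\varepsilon k\Lambda/4},\qquad
\ell=\lceil9\ln m/\eta\rceil,\qquad J=\lceil\eta^{-1/2}\rceil.
$$

Then $1<\ell\le m$ for large $k$.

**A relation with no dense rectangle.** We use the probabilistic argument for two-source extraction (Chor and Goldreich, 1988). Include each ordered pair of $k$-edge graphs in a relation $G$ independently with probability $\eta$.

By the multiplicative Chernoff bound, some $\ell\times\ell$ rectangle contains more than $2\eta\ell^2$ pairs with probability at most $m^{2\ell}e^{-\eta\ell^2/3}=o(1)$. Fix $G$ with no such rectangle and with $|G|\ge\eta m^2/2$. Let $\pi$ be uniform on $G$.

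A subprobability vector with entries at most $1/\ell$ is dominated by a mixture of uniform distributions on $\ell$-element sets. Hence the product of two such vectors gives $G$ mass at most $2\eta$.

**One endpoint must be predictable.** Fix a policy and let $\Xi^j$ be its state at time $jB/J$. Call $s$ *heavy at $(j,z)$* if $\mathbb P(S=s\mid\Xi^j=z)>1/\ell$. Define heavy outputs in the same way using $X_B$. Each $(j,z)$ has fewer than $\ell$ heavy sources and fewer than $\ell$ heavy outputs.

Given $\Xi^j$, the variables $S$ and $X_B$ are independent. Thus the event that $(S,X_B)\in G$ while neither is heavy at $(j,\Xi^j)$ has probability at most $2\eta$. The probability that some grid interval contains two clock events is at most $B^2/J$. Exclude all these events, whose total probability is at most

$$
2\eta(J+1)+B^2/J=o(1).
$$

Suppose now that $(S,X_B)\in G$. The source is heavy at index $0$, and the output is heavy at index $J$. Let $j\ge0$ be the first index for which the output is heavy at $(j+1,\Xi^{j+1})$. Then the source is heavy at $(j,\Xi^j)$. The graph components of these two states differ in at most one edge.

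**Counting the handovers.** Let $\Gamma$ contain all pairs $(s,y)$ for which $s$ is heavy at some $(j,z)$ and $y$ is heavy at some $(j+1,z')$, where the graph components of $z$ and $z'$ differ in at most one edge. Then

$$
|\Gamma|\le J\,|\mathcal X_C|\,(N+1)\,4^b\,\ell^2.
$$

Substituting (2) and $b\le\big(\frac{1-\sigma}2-\varepsilon\big)k\Lambda$ gives

$$
|\Gamma|/|G|\le2^{(-2\varepsilon+7\varepsilon/8+o(1))k\Lambda}=o(1).
$$

The set $G\setminus\Gamma$ has mass $1-o(1)$ under $\pi$ and mass $o(1)$ under $\mathcal L(S,X_B)$. Hence $D_{\rm pair}=1-o(1)$. ∎

## C Categorical States

This appendix proves Theorem 3.3. Rewriting a position removes a source symbol and reveals a target symbol at once. The two orders can no longer be chosen separately, so Lemma 2.3 needs a replacement.

### C.1 Upper Bound

Let $\nu=\lceil\sqrt n\rceil$. After padding with constant symbols, divide the positions into $\nu$ blocks of $\nu$ positions. Treat each block as a letter from an alphabet of size $2^\ell$, where $\ell=\nu\log q$.

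Fix a pair $(s,y)$. For $J\subseteq[\nu]$, let $x^J$ agree with $y$ on $J$ and with $s$ elsewhere. The sources agreeing with $s$ outside $J$ have at most $2^{|J|\ell}$ targets. Use the uniform law on these targets as a predictor, and let $\iota_j^J$ be the resulting cost of block $j$ of $y$. Then $\sum_j\iota_j^J\le|J|\ell$. Define

$$
\kappa(J)=\sum_{j\notin J}\min\{\iota_j^J,\iota_j^{J\cup\{j\}}\},\qquad
\kappa^*(J)=\min_{J'\subseteq[\nu]}\{\kappa(J')+|J\triangle J'|\ell\}.
$$

**Small cost gives few targets.** The data $(J,x^J)$ determine all predictors used in $\kappa(J)$. Choosing one of the two predictors at each position gives a single predictor. By (3), at most $2^{\nu+\theta}$ targets arise from pairs with a given $(J,x^J)$ and $\kappa(J)\le\theta$.

Now sum over $J$, $J'$ and the $2^{|J\triangle J'|\ell}$ possible values of $x^{J'}$. For each state $x$, at most $2^{3\nu+\theta}$ targets arise from pairs with $x^J=x$ and $\kappa^*(J)\le\theta$ for some $J$.

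**Some order has small cost throughout.** Give the blocks independent uniform times in $[0,1]$, and let $J_\beta$ contain those with time at most $\beta$. The quantity

$$
\min\{\iota_j^{J_\beta\setminus\{j\}},\iota_j^{J_\beta\cup\{j\}}\}
$$

is independent of whether $j\in J_\beta$, and is at most $\iota_j^{J_\beta}$. Consequently,

$$
\mathbb E\kappa^*(J_\beta)\le\mathbb E\kappa(J_\beta)
\le(1-\beta)\,\mathbb E\sum_j\iota_j^{J_\beta}
\le\beta(1-\beta)\nu\ell\le\nu\ell/4.
$$

Changing the membership of one block changes $\kappa^*$ by at most $\ell$. By McDiarmid's inequality, with probability $1-o(1)$,

$$
\kappa^*(J_\beta)\le\nu\ell/4+\nu^{2/3}\ell
\qquad\text{for all }\beta\in\{0,1/\nu,\ldots,1\}.
$$

Some grid interval contains more than $\nu^{2/3}$ times with probability at most $\nu/\lceil\nu^{2/3}\rceil!=o(1)$. Thus each pair has a block order all of whose prefixes satisfy

$$
\kappa^*(J)\le\theta:=\nu\ell/4+2\nu^{2/3}\ell.
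$$

Rewrite the differing positions block by block in this order. Every state of the route differs from some prefix state $x^J$ in at most one block. Each state therefore lies on routes to at most $\nu2^{\ell+3\nu+\theta}=q^{(1/4+o(1))n}$ targets. Routes have at most $n+1$ states, so Lemma 2.5 proves the upper bound. ∎

### C.2 Lower Bound

Take a multigraph satisfying (5), with $n$ vertices on each side and degree $d=\lfloor\log q\rfloor$. For each assignment of bits to its links, let source symbol $j$ encode the bits at left vertex $j$. Let target symbol $j$ encode the bits at right vertex $j$. This gives $2^{dn}$ one-to-one pairs.

Every shortest route visits a word that agrees with the target on some set $J$ of $\lfloor n/2\rfloor$ positions and with the source elsewhere. Positions where the endpoints agree may be counted as rewritten at any time. This word is determined by $J$ and the bits on links that do not join left $J$ to right $J^c$.

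Routes with equal labels must use different such words. By (5), the logarithm of the number of labels is at least

$$
\frac{d\lfloor n/2\rfloor\lceil n/2\rceil}{n}-n\sqrt d-n
=\big(\tfrac14-o(1)\big)n\log q
$$

when $n,q\to\infty$. ∎
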